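\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{On the Optimality of Markovian Policies in Covariance Steering:
A Proof by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chance-constrained covariance steering is often solved over policies that
are affine in the whole state history. Kumagai and Oguri proved that an
optimal policy in this class acts, almost surely, as an affine function of
the current state alone. Their theorem concerns linear Gaussian systems
with a quadratic cost, positive definite control weights, and stagewise
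constraints that are monotone in the covariance. Its proof propagates a
residual through the closed loop inside a backward induction.
\textit{Is either step needed?} We prove the full theorem without them. At
any one time step, let the controller overwrite its stored states with
their conditional means given the current state. The remaining trajectory
then becomes a conditional expectation of the original one. Means are
preserved, covariances cannot grow, and the cost falls strictly unless the
control at that step was already a function of the current state.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ovariance} steering designs feedback that shapes the mean
and covariance of a stochastic system over a finite horizon. With chance
constraints, the design can be made convex by optimizing over policies that
are affine in all past states \cite{skaf,okamoto}. Such a policy appears to
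need a memory that grows with time. Kumagai and Oguri
\cite[Theorem~1]{ko} showed that, for a quadratic cost and
covariance-monotonic constraints, an optimal one does not: it agrees almost
surely with an explicit Markovian policy. They use three lemmas, which
isolate the non-Markovian part of a control, propagate its covariance to
later times, and compare costs. A backward induction then joins the lemmas.

Several earlier results are closely related. Balci and Bakolas
\cite{balci} reproduce the stagewise moments of a history-dependent policy
with a \textit{randomized} Markovian policy, assuming nonsingular state
covariances. For a Wasserstein terminal cost and invertible dynamics, they
remove the randomization by duality. Liu, Rapakoulias, and Tsiotras
\cite{liu} obtain a Markovian optimal law in the absence of chance
constraints. Rapakoulias and Tsiotras \cite{rapakoulias} use optimality
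conditions to show that the associated semidefinite relaxation stays exact
under linearized chance constraints, again for invertible dynamics.

Beyond covariance steering, the idea that a controller can discard its past
goes back to Blackwell \cite{blackwell64} and to Derman and Strauch
\cite{derman}. The tool we use comes from statistics: the Rao--Blackwell
argument \cite{rao,blackwell47} improves an estimator by replacing it with
a conditional expectation.

This note applies that argument to a closed-loop trajectory, conditioning
on the \textit{current state and the future noise}. The theorem is due to
\cite{ko}, as is the plan of testing optimality against a policy altered
from some time onward. What we add is a different alteration, whose
trajectory can be read off without computing any covariance.

\textbf{Summary of Contributions:}
\begin{itemize}
\item We prove \cite[Theorem~1]{ko} under its original assumptions, which
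allow singular covariances and noninvertible dynamics. The proof treats
each time step separately and uses two elementary facts about conditional
expectation.
\item We recover the companion results of \cite{ko} on nondegenerate
disturbances, Kalman-filter-based feedback, and a value-at-risk surrogate.
\end{itemize}

\textit{Notation:} We write $x_{i:j}$ for $(x_i,\dots,x_j)$, $\preceq$ for
the positive semidefinite order, and $\dagger$ for the Moore--Penrose
pseudoinverse. Equalities between random vectors hold almost surely (a.s.).

\section{Problem Description}

Let $x_k\in\R^n$ and $u_k\in\R^m$ obey
\begin{equation}\label{eq:dyn}
x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\quad 0\le k<N,
\end{equation}
where $x_0\sim\mathcal N(\mu_0,P_0)$ with $P_0\succeq0$,
$w_k\sim\mathcal N(0,I)$, and $x_0,w_0,\dots,w_{N-1}$ are independent.
Denote the means of $x_k$ and $u_k$ by $\mu_k$ and $v_k$, and their
covariances by $P_{x,k}$ and $P_{u,k}$. Given $Q_k\succeq0$ and
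$R_k\succ0$, the problem is
\begin{equation}\label{eq:problem}
\begin{split}
\min_\pi\quad &J(\pi)=\sum_{k=0}^{N}\E[x_k^\top Q_kx_k]
 +\sum_{k=0}^{N-1}\E[u_k^\top R_ku_k]\\
\text{s.t.}\quad &g_{x,k}(\mu_k,P_{x,k})\le0,\quad 1\le k\le N,\\
&g_{u,k}(v_k,P_{u,k})\le0,\quad 0\le k<N.
\end{split}
\end{equation}
The constraint functions may be vector valued. We require only the
following property of them.

\begin{definition}[\cite{ko}]
A function $g$ is \emph{covariance-monotonic} if $g(\mu,P)\le g(\mu,P')$
componentwise whenever $0\preceq P\preceq P'$.
\end{definition}

Examples are constraints on the mean, bounds $P\preceq P_f$, and the
Gaussian half-space chance constraint
$a^\top\mu+c\sqrt{a^\top Pa}\le b$ with $c\ge0$.

\subsection{Affine Controllers}

A policy $\pi$ is \textit{state-history-affine} if
\begin{equation}\label{eq:policy}
u_k=\pi_k(x_{0:k}),\quad 0\le k<N,
\end{equation}
for deterministic affine maps $\pi_k$. Centering each argument gives the
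equivalent form $u_k=v_k+\sum_{i\le k}K_{k,i}(x_i-\mu_i)$ used in
\cite{ko}. The minimum in \eqref{eq:problem} is taken over all such
policies, and ``optimal'' always refers to this class. Under any of them,
states and controls are jointly Gaussian.

\subsection{Conditional Expectations}

We use two textbook facts, proved in the Appendix.
\begin{itemize}
\item[(F1)] If $z$ is square integrable and $\bar z=\E[z\mid s]$, then
$\E[\bar z]=\E[z]$ and
\[
\Cov(z)=\Cov(\bar z)+\Cov(z-\bar z).
\]
\item[(F2)] If $(z,s)$ is Gaussian and independent of $w$, then
\begin{align*}
\E[z\mid s,w]&=\E[z\mid s]\\
&=\E[z]+\Cov(z,s)\Cov(s)^\dagger(s-\E[s]).
\end{align*}
\end{itemize}

\section{Memory Erasure and Markovian Equivalence}

\subsection{Erasing the Memory at One Time Step}

Let $\pi$ be any state-history-affine policy, with trajectory $(x_t,u_t)$,
and fix $k\in\{0,\dots,N-1\}$. For each $i<k$, (F2) provides a
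deterministic affine map $\ell_i$ such that
\[
\ell_i(x_k)=\E[x_i\mid x_k].
\]
The \textit{erasure of $\pi$ at time $k$} is the policy $\pi'$ with
$\pi'_t=\pi_t$ for $t<k$ and
\begin{equation}\label{eq:erasure}
\pi'_t(\xi_{0:t})=
\pi_t\bigl(\ell_0(\xi_k),\dots,\ell_{k-1}(\xi_k),\xi_{k:t}\bigr),
\quad t\ge k.
\end{equation}
In words, the controller replaces the states stored before time $k$ by
their estimates from $x_k$, and then continues to run $\pi$. The policy
$\pi'$ is again state-history-affine. Let $(x'_t,u'_t)$ be its trajectory
under the same initial state and noise.

\begin{lemma}\label{lem:erasure}
Under $\pi'$, every state and control has the same mean as under $\pi$ and
a covariance that is no larger. Moreover, $u'_k=\E[u_k\mid x_k]$.
\end{lemma}

\begin{proof}
For a random vector $z$, write
\[
\bar z:=\E[z\mid x_k,w_{k:N-1}].
\]
Then $\bar x_k=x_k$, and $\bar w_t=w_t$ for $t\ge k$. The Gaussian vector
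$(x_{0:k},u_k)$ is independent of $w_{k:N-1}$, so (F2) gives
$\bar x_i=\ell_i(x_k)$ for $i<k$ and $\bar u_k=\E[u_k\mid x_k]$.
Conditional expectation commutes with affine maps. Applying it to
\eqref{eq:dyn} and \eqref{eq:policy} therefore yields, for $t\ge k$,
\begin{align*}
\bar x_{t+1}&=A_t\bar x_t+B_t\bar u_t+G_tw_t,\\
\bar u_t&=\pi_t\bigl(\ell_0(\bar x_k),\dots,\ell_{k-1}(\bar x_k),
 \bar x_{k:t}\bigr).
\end{align*}
These are the closed-loop equations of $\pi'$ from time $k$ on. Before
time $k$ the two policies have the same trajectory, so the starting values
also agree: $x'_k=x_k=\bar x_k$. Hence $x'_t=\bar x_t$ and
$u'_t=\bar u_t$ for $t\ge k$, and (F1) gives the claim about the moments.
\end{proof}

\subsection{Almost-Sure Equivalence at an Optimum}

Given a state-history-affine policy $\pi^C$, use the moments of its
trajectory to define the Markovian policy of \cite[Algorithm~1]{ko}:
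\begin{equation}\label{eq:markov}
\begin{split}
\pi^M_k(\xi)&:=v_k+H_k(\xi-\mu_k),\\
H_k&:=\Cov(u_k,x_k)P_{x,k}^\dagger.
\end{split}
\end{equation}
By (F2), this says that $\pi^M_k(x_k)=\E[u_k\mid x_k]$.

\begin{theorem}[{\cite[Theorem~1]{ko}}]\label{thm:main}
Let $\pi^C$ be optimal among state-history-affine policies for
\eqref{eq:problem}, with covariance-monotonic constraints, $Q_k\succeq0$,
and $R_k\succ0$. Then, along its trajectory,
\[
\pi^C_k(x_{0:k})=\pi^M_k(x_k)\quad\text{a.s.},\qquad 0\le k<N.
\]
\end{theorem}

\begin{proof}
Fix $k$ and let $\pi'$ be the erasure of $\pi^C$ at time $k$. By
Lemma~\ref{lem:erasure}, passing to $\pi'$ keeps every mean and increases
no covariance. Thus $\pi'$ is feasible. Since
$\E[z^\top Wz]=\E[z]^\top W\E[z]+\Tr(W\Cov(z))$, no term of the cost
increases either. Keeping only the term for $u_k$, and using optimality
and (F1),
\[
0\ge J(\pi^C)-J(\pi')\ge
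\E\bigl[(u_k-u'_k)^\top R_k(u_k-u'_k)\bigr].
\]
As $R_k\succ0$, we get $u_k=u'_k=\E[u_k\mid x_k]=\pi^M_k(x_k)$.
\end{proof}

The trajectory of $\pi^C$ thus solves the closed-loop equations of
$\pi^M$, so the two policies have the same states, controls, and cost. The
freedom in the gain noted in \cite{ko} is also covered. Adding
$M(I-P_{x,k}^\dagger P_{x,k})$ to $H_k$, for any matrix $M$, changes
nothing, because $(I-P_{x,k}^\dagger P_{x,k})(x_k-\mu_k)$ has zero mean
and zero covariance.

\subsection{Equality of Gains for Nondegenerate Disturbances}

\begin{corollary}[{\cite[Theorem~2]{ko}}]
In Theorem~\ref{thm:main}, suppose also that $P_0\succ0$ and
$G_kG_k^\top\succ0$ for all $k$. Then the gains of $\pi^C$ satisfy
$K_{k,k}=H_k$ and $K_{k,i}=0$ for $i<k$.
\end{corollary}

\begin{proof}
The state $x_0$ has a density, and so does each $x_{i+1}$ conditionally on
$x_{0:i}$. Hence $x_{0:k}$ has a density. Distinct affine maps agree only
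on a Lebesgue null set, so the two sides in Theorem~\ref{thm:main} are the
same affine function of $x_{0:k}$.
\end{proof}

\subsection{Discussion}

\subsubsection{Comparison with Previous Arguments}
The competitor in \cite{ko} switches to $\pi^M$ at time $k$. It is compared
with $\pi^C$ under the hypothesis that all later controls of $\pi^C$ are
already Markovian. This hypothesis is the reason for the backward
induction, and the comparison requires transition matrices and formulas for
the later covariances \cite[Lemmas~2 and~3]{ko}. The erasure keeps the
later control laws and changes only the data they read, so it needs no
hypothesis on them. A proof could also start from the randomized policy of
\cite{balci} and delete its noise, but one would then have to derive and
compare two covariance recursions. Here all the covariance inequalities are
instances of (F1), and the gain $H_k$ only serves to write out
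$\E[u_k\mid x_k]$.

\subsubsection{Role of the Assumptions}
Positive definiteness of $R_k$ is used only in the last line of the proof.
The policy class matters only in that it contains the erasure, which may
fail if the gains are restricted. Covariance equality constraints and
constraints that couple different times lie outside \eqref{eq:problem},
and we make no claim about them.

\section{Extension to Output Feedback}

Suppose the controller has a prior estimate $\hat x_0^-$ and measures
$y_k=C_kx_k+D_k\eta_k$. Assume that $\hat x_0^-$, the error
$x_0-\hat x_0^-$, and all $w_k$ and $\eta_k$ are independent and Gaussian,
and that all but $\hat x_0^-$ have zero mean. Let
$\hat x_k=\E[x_k\mid\hat x_0^-,y_{0:k}]$, and consider policies affine in
$\hat x_{0:k}$. We use the standard properties of the Kalman filter (see,
e.g., \cite{ridderhof}):
\begin{gather*}
\hat x_{k+1}=A_k\hat x_k+B_ku_k+\nu_k,\\
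\E[\hat x_k]=\mu_k,\qquad P_{x,k}=\Cov(\hat x_k)+\widetilde P_k.
\end{gather*}
Here $\hat x_0,\nu_0,\dots,\nu_{N-1}$ are independent Gaussian vectors and
$\E[\nu_k]=0$. Their laws and the error covariances $\widetilde P_k$ do not
depend on the policy.

\begin{corollary}[{\cite[Theorem~3]{ko}}]
In this setting, a policy that is optimal for \eqref{eq:problem} among
those affine in the estimate history satisfies, for every $k$,
\[
u_k=v_k+\Cov(u_k,\hat x_k)\Cov(\hat x_k)^\dagger(\hat x_k-\mu_k)
\quad\text{a.s.}
\]
\end{corollary}

\begin{proof}
Take $\hat x_k$ as the state and $\Cov(\nu_k)^{1/2}$ as the noise matrix.
The cost changes by the constant $\sum_k\Tr(Q_k\widetilde P_k)$. The state
constraint functions become $g_{x,k}(\mu,P+\widetilde P_k)$, which are
covariance-monotonic. Theorem~\ref{thm:main} now applies.
\end{proof}

\section{Extension to a Value-at-Risk Surrogate}

The surrogate cost studied in \cite{ko} is
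\begin{equation}\label{eq:var}
\sum_{k=0}^{N-1}\Bigl(\|v_k\|_2+\alpha\sqrt{\lambda_{\max}(P_{u,k})}\Bigr),
\qquad \alpha\ge0.
\end{equation}
It is monotone in each covariance, but not strictly so. Repeated erasure
gives the appropriate weaker conclusion, which contains
\cite[Proposition~1]{ko}.

\begin{proposition}
For any state-history-affine $\pi^C$, the policy $\pi^M$ in
\eqref{eq:markov} gives each state and control the same mean and a
covariance that is no larger. In particular, if $\pi^C$ is optimal for
\eqref{eq:problem} with $J$ replaced by \eqref{eq:var}, then so is $\pi^M$.
\end{proposition}

\begin{proof}
Let $\pi^{(k)}$ follow $\pi^C$ before time $k$ and $\pi^M$ from time $k$
on. Under $\pi^{(k+1)}$, the vector $(x_{0:k},u_k)$ is the same as under
$\pi^C$. Erasing $\pi^{(k+1)}$ at time $k$ therefore turns the control at
that time into $\pi^M_k(x_k)$. The later laws are unchanged, since they
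read only the current state. So the erasure has the trajectory of
$\pi^{(k)}$. Applying Lemma~\ref{lem:erasure} along the chain
$\pi^C=\pi^{(N)},\dots,\pi^{(0)}=\pi^M$ proves the first claim. The second
follows because the constraints and \eqref{eq:var} are monotone in the
covariances.
\end{proof}

\section{Conclusions}

For a linear Gaussian system under an affine policy, erasing the
controller's memory at time $k$ has the same effect as conditioning the
remaining trajectory on $x_k$ and the future noise. This preserves
covariance-monotonic constraints and lowers the quadratic cost by at least
the $R_k$-weighted variance of the part of $u_k$ that $x_k$ does not
explain. At an optimum that part must vanish, which is the theorem of
Kumagai and Oguri.

\appendix[Proofs of the Conditioning Facts]

\textit{Proof of (F1).} The residual $z-\bar z$ has zero conditional mean
given $s$. It therefore has zero mean and is uncorrelated with $\bar z$,
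which is a function of $s$. Taking the mean and covariance of
$z=\bar z+(z-\bar z)$ gives both identities.

\textit{Proof of (F2).} We may assume that $z$ and $s$ have zero mean. Put
$P=\Cov(s)$, $C=\Cov(z,s)$, and $r=z-CP^\dagger s$. The symmetric matrix
$\Pi=I-P^\dagger P$ satisfies $P\Pi=0$, so $\Pi s$ has zero covariance and
vanishes a.s. Hence
\[
\Cov(r,s)=C\Pi=\Cov(z,\Pi s)=0.
\]
Being jointly Gaussian, $r$ and $s$ are independent. Since $(r,s)$ is
independent of $w$, the vector $r$ is independent of $(s,w)$. Thus
$\E[r\mid s,w]=\E[r\mid s]=0$, as required.

\end{document}
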